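\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}

\title{LMI Design on the Lifted Manifold for\\ Koopman-Based Stabilization from Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Designs based on a bilinear Koopman model usually certify stability on a full ellipsoid of lifted states, although the plant visits only a manifold inside it. This paper strengthens the direct data-driven theorem of Lin et al.\ by moving the certificate to that manifold. We consider continuous-time control-affine plants with any number of inputs, a proportional error bound, and full-rank data with bounded noise energy. Once three error weights, a decay rate and a quadratic description of the manifold are fixed, the joint search for a lifted quadratic Lyapunov function and a feedback gain reduces exactly to linear matrix inequalities (LMIs). The earlier certificate is a special case. With an explicit description, the LMIs are feasible if and only if some smooth Lyapunov function and smooth feedback prove local exponential stability under the same quadratic error bound. For rich dictionaries and small errors, a description exists that certifies any compact set strictly inside a region certified by a smooth Lyapunov function. In contrast, no certificate of exponential stability on a full ellipsoid exists if the open-loop linearization is unstable, the dictionary spans the quadratic monomials and the model is accurate to second order.
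\end{abstract}

\section{Introduction}

\subsection{Koopman Operator and Lifted Models}
The Koopman operator \cite{koopman} describes a nonlinear system by the linear evolution of its observables. For a control-affine plant with state $x\in\R^n$, a finite dictionary $z=\Psi(x)\in\R^N$ leads to a bilinear model \cite{goswami}, with a residual that can be bounded in proportion to the lifted state and the input \cite{strasserTAC,kernel}. Robust control methods can then be applied to this model.

When $N>n$, most states of the model do not correspond to any state of the plant. The additional directions have dynamics of their own. Brunton et al.\ \cite{brunton} observed in an example that these can be unstable and uncontrollable even if the plant is easy to stabilize.

\subsection{Koopman Operator and Data-Driven Control}
Str\"asser et al.\ \cite{strasserTAC} gave an LMI design that is robust to the residual of an identified model. Lin et al.\ \cite{lin} included process disturbances in the data. Their main result, \cite[Theorem~1]{lin}, is a sufficient condition for a single-input feedback $u=Kz$ to stabilize every bilinear model consistent with the data. They attribute its conservatism to the use of quadratic Lyapunov functions and ask for other frameworks. For discrete-time models, sum-of-squares programs give rational controllers \cite{strasserSOS}, recently also for all models consistent with the data \cite{xie}. Hanna et al.\ \cite{hanna} showed that quadratic control Lyapunov functions are restrictive for homogeneous bilinear models.

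The available convex designs with a constant Lyapunov matrix have one of two limitations.
\begin{itemize}
\item The designs in \cite{strasserTAC,lin,strasserSOS,xie} impose the Lyapunov inequality on a full neighborhood of the origin in $\R^N$. They must therefore stabilize modes that the plant does not have.
\item Designs in the original coordinates avoid these modes. However, they use a Lyapunov function quadratic in $x$ \cite{cancel}, or a matrix inequality that cannot be strict when $N>n$ \cite{prajna,guo}.
\end{itemize}
One can add to the Lyapunov inequality a quadratic form that is nonnegative on the manifold $\Psi(\X)$. The useful forms are indefinite, so the usual inversion of the Lyapunov matrix then leaves a nonconvex problem.

\subsection{Motivations and Contributions}
We show that this problem is convex in other variables. The lifted velocity of the plant is tangent to the manifold. This forces a sign condition on every valid error bound, and that condition is the one needed to invert only the tangential block of the Lyapunov matrix. Under the standing Assumptions~\ref{as:res} and \ref{as:data}, the contributions are as follows.
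\begin{itemize}
\item For fixed error weights, decay rate and description of the manifold, Theorem~\ref{th:main} parametrizes all resulting certificates by LMIs. It allows any number of inputs and an indefinite Lyapunov matrix. It recovers the controller and the region of \cite[Theorem~1]{lin} whenever that region lies in the interior of the domain of the error bound.
\item Theorem~\ref{th:local} shows that an explicit one-parameter description is locally lossless. Under the same quadratic error bound, no smooth Lyapunov function and smooth feedback can prove local exponential stability when these LMIs fail. In particular, they are feasible for every plant with a stabilizable linearization once the errors are below an explicit threshold.
\item Theorem~\ref{th:region} shows that, for rich dictionaries and small errors, any compact set strictly inside a smooth Lyapunov region is certified with a suitable description. This is an existence result, and the search for the description is not convex. For polynomial plants with an unstable linearization, it applies to data for which no certificate on a full ellipsoid exists (Corollary~\ref{co:poly}).
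\end{itemize}

Section~2 collects preliminaries. Section~3 presents the design and Section~4 studies its feasibility. Section~5 compares it with earlier work, Section~6 works out an example, and Section~7 concludes.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\He(A)=A+A^\top$, and $*$ marks a block given by symmetry. Stacked column vectors are written $(a,b)$. The symbol $\nabla$ denotes the Jacobian, so gradients are rows.

\section{Mathematical Preliminaries}

\subsection{The Lifted Model and Its Tangent Space}
Consider the unknown plant
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u+\overline d,\qquad x\in\X\subset\R^n,\quad u\in\U\subseteq\R^m,
\end{equation}
where $f,g$ are $C^1$, $f(0)=0$ and $\overline d$ is a disturbance. The sets $\X$ and $\U$ are neighborhoods of the origin and $\X$ is compact. Write $F=\nabla f(0)$ and $G=g(0)$. As in \cite{lin}, the known dictionary $\Psi:\R^n\to\R^N$ is $C^1$, with $\Psi(0)=0$ and $x=C\Psi(x)$ for some matrix $C$. Put
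\[
w(x,u)=\big(\Psi(x),\,u,\,u\otimes\Psi(x)\big).
\]
A general vector of the same size is written $w=(z,u,v)$.

\begin{assumption}\label{as:res}
There are an unknown matrix $\bZ_\star^\top=[A\ B_0\ B_1\ \cdots\ B_m]$ and known constants $c_1,c_2\ge0$ such that, on $\X\times\U$,
\begin{equation}\label{lifted}
\nabla\Psi(x)\big(f(x)+g(x)u\big)=\bZ_\star^\top w(x,u)+r(x,u),\qquad
\|r(x,u)\|\le c_1\|\Psi(x)\|+c_2\|u\|.
\end{equation}
\end{assumption}

The tangent space of $\Psi(\X)$ at the origin is the range of $J=\nabla\Psi(0)$, and $CJ=I_n$. Let the columns of $E$ be a basis of $\ker C$, and define $S$ by
\begin{equation}\label{split}
\begin{bmatrix}C\\ S\end{bmatrix}=\begin{bmatrix}J&E\end{bmatrix}^{-1}.
\end{equation}
Then $SJ=0$, and hence $S\Psi(x)=o(\|x\|)$. These matrices depend only on the dictionary.

\subsection{Petersen's Lemma}
We need the following result for the converse in Section~4.

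\begin{lemma}[\cite{petersen,bisoffi}]\label{le:pet}
Let $\mathbf C$ be symmetric. Then $\mathbf C+\He(\mathbf M\mathbf D\mathbf N)\prec0$ for all $\mathbf D$ with $\|\mathbf D\|\le1$ if and only if $\mathbf C+\lambda\mathbf M\mathbf M^\top+\lambda^{-1}\mathbf N^\top\mathbf N\prec0$ for some $\lambda>0$.
\end{lemma}

\section{Direct Data-Driven Control on the Lifted Manifold}

\subsection{Problem Formulation}
Given samples $(x_j,u_j,\dot x_j)$ of \eqref{plant}, let $W_0$ and $Z_1$ have the columns $w(x_j,u_j)$ and $\nabla\Psi(x_j)\dot x_j$.

\begin{assumption}\label{as:data}
$W_0$ has full row rank, and $D_0=Z_1-\bZ_\star^\top W_0$ satisfies $D_0D_0^\top\preceq\Delta\Delta^\top$ for a known $\Delta$.
\end{assumption}

Assumptions~\ref{as:res} and \ref{as:data} are in force throughout.

\begin{remark}
The columns of $D_0$ contain the residual as well as the disturbance, whereas the data equation of \cite{lin} omits the residual. If $\Delta_d$ bounds the lifted disturbance alone, one may take $\Delta\Delta^\top=2\Delta_d\Delta_d^\top+2\sum_j(c_1\|\Psi(x_j)\|+c_2\|u_j\|)^2I$. All comparisons below use the same $\Delta$ in both designs.
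\end{remark}

Following \cite{bisoffi,lin}, define
\[
\bA=W_0W_0^\top,\qquad \bz=\bA^{-1}W_0Z_1^\top,\qquad
\bQ=\Delta\Delta^\top-(Z_1-\bz^\top W_0)(Z_1-\bz^\top W_0)^\top .
\]
Since $(Z_1-\bz^\top W_0)W_0^\top=0$, the noise bound reads $(\bZ_\star-\bz)^\top\bA(\bZ_\star-\bz)\preceq\bQ$. For \emph{weights} $\tau_0,\tau_1,\tau_2>0$, put
\begin{gather}
\Sigma=\tau_0\bQ+(\tau_1+\tau_2)I_N,\qquad
\Gamma=\tau_0^{-1}\bA^{-1}+\diag\big(\tau_1^{-1}c_1^2I_N,\ \tau_2^{-1}c_2^2I_m,\ 0\big),\notag\\
\cH(p,w)=2p^\top\bz^\top w+p^\top\Sigma p+w^\top\Gamma w .\label{ham}
\end{gather}
Both $\Sigma$ and $\Gamma$ are positive definite. Young's inequality gives
\begin{align*}
2p^\top(\bZ_\star-\bz)^\top w&\le\tau_0p^\top\bQ p+\tau_0^{-1}w^\top\bA^{-1}w,\\
2p^\top r(x,u)&\le(\tau_1+\tau_2)\|p\|^2+\tau_1^{-1}c_1^2\|\Psi(x)\|^2+\tau_2^{-1}c_2^2\|u\|^2 .
\end{align*}
All uncertainties are thus covered by one \emph{quadratic error bound},
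\begin{equation}\label{major}
2p^\top\nabla\Psi(x)\big(f(x)+g(x)u\big)\le\cH\big(p,w(x,u)\big),\qquad p\in\R^N,\ (x,u)\in\X\times\U .
\end{equation}

For $m=1$, the LMI of \cite[Theorem~1]{lin} is reduced by Schur complements to \cite[Eq.~(37)]{lin}. In the present notation, that condition asks for $X\succ0$, $K$ and $\nu,c>0$ with
\begin{equation}\label{source}
\cH(Xz,w)+\nu^{-1}\big(cu^2-v^\top Xv\big)<0\qquad\text{for all }w=(z,Kz,v)\ne0 .
\end{equation}
The variables $P,L,\mu,\tau,\alpha,\beta$ of that paper correspond to $X=P^{-1}$, $K=L^\top P^{-1}$ and $(\tau_0,\tau_1,\tau_2)=(1/\mu,\tau/\alpha,\tau/\beta)$, and \eqref{source} is the quadratic form of its inequality at $(Xz,-Xv)$. The condition makes the origin of the bilinear model locally exponentially stable in $\R^N$. The next proposition shows that this is often impossible.

\begin{proposition}\label{pr:obs}
Let $\Psi$ be $C^2$, with all quadratic monomials in the span of its entries. Suppose that the model is accurate to second order, in the sense that $r(x,0)=o(\|x\|^2)$ and $r(0,u)=0$. If $F$ is not Hurwitz, then no feedback $u=\kappa(z)$ with $\kappa(z)\to0$ as $z\to0$ makes the origin of
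\begin{equation}\label{bil}
\dot z=Az+B_0u+\textstyle\sum_{i=1}^m u_iB_iz
\end{equation}
locally exponentially stable in $\R^N$. In particular, for $m=1$ condition \eqref{source} is infeasible, however small $c_1$, $c_2$ and $\Delta$ are.
\end{proposition}

The proof is in Appendix~A. It extends the observation of \cite{brunton} by means of the classical spectrum of Carleman linearizations. To avoid the obstruction, we give the design some information about the manifold.

\begin{definition}\label{de:desc}
A \emph{description} consists of a compact neighborhood $\X_0\subseteq\X$ of the origin, symmetric matrices $X_0$ and $M$, and a level $c>0$, such that
\begin{itemize}
\item[(D1)] $\Psi(x)^\top X_0\Psi(x)\ge\beta\|x\|^2$ on $\X_0$ for some $\beta>0$, and $\Psi(x)^\top X_0\Psi(x)>c$ on $\partial\X_0$;
\item[(D2)] $w(x,u)^\top Mw(x,u)\ge0$ on $\Omega\times\R^m$, where $\Omega=\{x\in\X_0:\Psi(x)^\top X_0\Psi(x)\le c\}$.
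\end{itemize}
\end{definition}

These conditions involve only the dictionary. For every $\theta>0$, an explicit description is
\begin{equation}\label{explicit}
X_0=2\theta C^\top C-\theta^{-1}S^\top S,\qquad
w^\top Mw=\theta\big(\|Cz\|^2+\|u\|^2\big)-\theta^{-1}\big(\|Sz\|^2+\|v\|^2\big).
\end{equation}
Here $\X_0\subseteq\X$ is a ball of radius $\rho$ about the origin on which $\|S\Psi(x)\|\le\theta\|x\|$ and $\|\Psi(x)\|\le\theta$, and $0<c<\theta\rho^2$. Every small enough $\rho$ qualifies.

Given weights, a description and a decay rate $\alpha>0$, a \emph{certificate} is a triple $(X,K,K_v)$ with $X=X^\top\succeq X_0$ and
\begin{equation}\label{cert}
\cH(Xz,w)+w^\top Mw+2\alpha z^\top Xz<0\qquad\text{for all }w=(z,\,Kz+K_vv,\,v)\ne0 .
\end{equation}
The matrix $X$ may be singular or indefinite. The associated Lyapunov function, feedback and region are
\begin{equation}\label{closed}
\begin{gathered}
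V(x)=\Psi(x)^\top X\Psi(x),\qquad
k(x)=\big(I_m-K_v(I_m\otimes\Psi(x))\big)^{-1}K\Psi(x),\\
\X_{RoA}=\{x\in\X_0:V(x)\le c\}.
\end{gathered}
\end{equation}
The choice $K_v=0$ gives the linear lifted-state feedback of \cite{lin}. The general form is the scheduled feedback of \cite{scheduling}.

\subsection{Main Results for Direct Data-Driven Control}
Convexity rests on the following consequence of tangency.

\begin{lemma}\label{le:conormal}
For all weights and every description, $J^\top X_0J\succ0$, and
\[
\cH(S^\top\pi,\bar w)+\bar w^\top M\bar w\ge0\qquad\text{for all }\pi\in\R^{N-n}\text{ and all }\bar w=(J\xi,u,0).
\]
\end{lemma}

\begin{proof}
For small $t>0$ we have $(t\xi,tu)\in\Omega\times\U$, and $w(t\xi,tu)/t\to\bar w$ as $t\to0$. Evaluate \eqref{major} at this point with $p=tS^\top\pi$, divide by $t^2$ and let $t\to0$. This gives
\[
\cH(S^\top\pi,\bar w)\ge2\pi^\top SJ(F\xi+Gu)=0 .
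\]
The same limit in (D2) gives $\bar w^\top M\bar w\ge0$, and in (D1) it gives $J^\top X_0J\succeq\beta I$.
\end{proof}

Define
\[
T_1=\begin{bmatrix}C^\top&0&0\\0&E&0\\0&0&0\\0&0&I_{mN}\end{bmatrix},\quad
T_2=\begin{bmatrix}0&S^\top&0\\J&0&0\\0&0&I_m\\0&0&0\end{bmatrix},\quad
H_{ij}=T_i^\top\begin{bmatrix}\Sigma&\bz^\top\\ \bz&\Gamma+M\end{bmatrix}T_j ,
\]
where the block rows of $T_1$ and $T_2$ correspond to $(p,z,u,v)$. Lemma~\ref{le:conormal} says that $H_{22}\succeq0$. The decision variables are the blocks of
\[
\Xi=\begin{bmatrix}P&\Pi&0\\-\Pi^\top&Y&0\\L_1&L_2&L_3\end{bmatrix},
\]
with row sizes $n,N-n,m$, column sizes $n,N-n,mN$, and $P,Y$ symmetric. Write $\Xi_1=[P\ \ \Pi]$ and $\bar E=[0_{N\times n}\ \ E]$. The design conditions are the LMIs
\begin{subequations}\label{LMI}
\begin{gather}
\begin{bmatrix}H_{11}+\He(H_{12}\Xi)+2\alpha\diag(P,Y,0)&\ \Xi^\top H_{22}^{1/2}\\ *&-I\end{bmatrix}\prec0,\label{LMIa}\\
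\begin{bmatrix}\diag(P,Y)-\bar E^\top X_0\bar E-\He(\bar E^\top X_0J\Xi_1)&\ \Xi_1^\top\\ *&(J^\top X_0J)^{-1}\end{bmatrix}\succeq0,\qquad P\succ0 .\label{LMIb}
\end{gather}
\end{subequations}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:res} and \ref{as:data} hold.
\begin{itemize}
\item[(a)] For any weights, description and $\alpha>0$, the formulas
\begin{equation}\label{change}
X=(C-\Pi S)^\top P^{-1}(C-\Pi S)+S^\top YS,\quad
K=L_1P^{-1}(C-\Pi S)+L_2S,\quad K_v=L_3
\end{equation}
define a bijection from the solutions of \eqref{LMI} onto the certificates.
\item[(b)] For every certificate, $k$ is well defined and $C^1$ near $\Omega$, and the supremum $\gamma$ of $\|\nabla V\|/(2\sqrt V)$ over $\X_{RoA}\setminus\{0\}$ is finite. Suppose that $k(\X_{RoA})\subseteq\U$ and $\|\overline d\|\le\delta$, where $\gamma\delta<\alpha\sqrt c$. Then every solution of \eqref{plant} with $u=k(x)$ and $x(0)\in\X_{RoA}$ stays in $\X_{RoA}$ and satisfies
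\begin{equation}\label{iss}
\sqrt\beta\,\|x(t)\|\le e^{-\alpha t}\sqrt{V(x(0))}+\gamma\delta/\alpha,\qquad t\ge0 .
\end{equation}
\item[(c)] Let $m=1$, and let \eqref{source} hold with $\Psi^\top X\Psi>c$ on $\partial\X$. Then, for the same weights and some description and $\alpha>0$, the LMIs \eqref{LMI} have a solution with the same Lyapunov function, feedback and region as in \cite[Theorem~1]{lin}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Every certificate has $J^\top XJ\succeq J^\top X_0J\succ0$. By \eqref{split}, the map \eqref{change} is a bijection from the matrices $\Xi$ with $P\succ0$ onto the triples with $J^\top XJ\succ0$. Its inverse is
\begin{gather*}
P=(J^\top XJ)^{-1},\qquad \Pi=-PJ^\top XE,\qquad Y=E^\top XE-\Pi^\top P^{-1}\Pi,\\
L_1=KJP,\qquad L_2=K(J\Pi+E),\qquad L_3=K_v .
\end{gather*}
Every $z$ has a unique representation $z=J(Py+\Pi\eta)+E\eta$. Then $Sz=\eta$ and $(C-\Pi S)z=Py$, so
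\[
Xz=C^\top y+S^\top(Y\eta-\Pi^\top y),\qquad Kz=L_1y+L_2\eta,\qquad z^\top Xz=y^\top Py+\eta^\top Y\eta .
\]
With $s=(y,\eta,v)$ and $w=(z,Kz+K_vv,v)$, these identities give $(Xz,w)=(T_1+T_2\Xi)s$. Hence \eqref{cert} is equivalent to
\[
H_{11}+\He(H_{12}\Xi)+\Xi^\top H_{22}\Xi+2\alpha\diag(P,Y,0)\prec0 .
\]
As $H_{22}\succeq0$, this is equivalent to \eqref{LMIa} by a Schur complement. Likewise, $X\succeq X_0$ is equivalent to $\diag(P,Y)\succeq(\bar E+J\Xi_1)^\top X_0(\bar E+J\Xi_1)$. As $J^\top X_0J\succ0$, this is equivalent to the first inequality in \eqref{LMIb}.

(b) Suppose that $u=K_v(u\otimes\Psi(x))$ for some $x\in\Omega$ and $u\ne0$. Then $w'=(0,u,u\otimes\Psi(x))$ is one of the vectors in \eqref{cert}, so $w'^\top(\Gamma+M)w'<0$. But $w'=\lim_{t\to\infty}w(x,tu)/t$, so (D2) gives $w'^\top Mw'\ge0$. This is a contradiction. The inverse in \eqref{closed} therefore exists on $\Omega$, and by continuity near $\Omega$.

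From $X\succeq X_0$ and (D1) we get $V\ge\beta\|x\|^2$ on $\X_0$ and $\X_{RoA}\subseteq\Omega\subset\operatorname{int}\X_0$. Since $\nabla V=2\Psi^\top X\nabla\Psi=O(\|x\|)$, the number $\gamma$ is finite. For $x\in\X_{RoA}$ and $w=w(x,k(x))$, the inequalities \eqref{major}, \eqref{cert} and (D2) give
\begin{equation}\label{decrease}
\nabla V\,(f+gk)\le\cH(X\Psi,w)\le-2\alpha V-w^\top Mw\le-2\alpha V .
\end{equation}
The continuous function $\nabla V(f+gk)+\delta\|\nabla V\|$ bounds $\dot V$ from above. On the compact set $\{x\in\X_0:V=c\}$ it is at most $-2\alpha c+2\gamma\delta\sqrt c<0$, so it is negative near that set. Thus no solution leaves $\X_{RoA}$. Inside it, $\frac{\mathrm d}{\mathrm dt}\sqrt V\le-\alpha\sqrt V+\gamma\delta$ at almost all times with $V>0$, and \eqref{iss} follows by comparison.

(c) Take $\X_0=\X$, $X_0=X$ and $w^\top Mw=\nu^{-1}(cu^2-v^\top Xv)$. Condition (D1) holds because $X\succ0$ and $x=C\Psi(x)$. At $w(x,u)$ the form $M$ equals $\nu^{-1}u^2(c-\Psi^\top X\Psi)$, which gives (D2). Since \eqref{source} is strict, $(X,K,0)$ is a certificate for small $\alpha>0$. Part (a) now applies.
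\end{proof}

\begin{remark}
The size of the region can be optimized in the same convex program. For $x\in\X_0$ and $\eta=S\Psi(x)$, the requirement $x\in\X_{RoA}$ is the LMI
\[
\begin{bmatrix}c-\eta^\top Y\eta&(x-\Pi\eta)^\top\\ *&P\end{bmatrix}\succeq0 .
\]
When $L_3=0$, a bound $\|k\|\le\bar u$ on $\X_{RoA}$ follows from $X\succeq X_1+c\bar u^{-2}K^\top K$, for any fixed $X_1$ with $\Psi^\top X_1\Psi\ge0$ on $\Omega$. This is an LMI by the argument of part (a). Finally, adding a quadratic form in $(Sz,v)$ to $M$ changes only $H_{11}$. That block of $M$ can therefore be a decision variable, subject to the convex constraint (D2).
\end{remark}

\begin{remark}
The change of variables \eqref{change} is the partial inversion that Scherer \cite{scherer} used for linear systems in block triangular form. Here the identified model $\bz$ need not be triangular, and neither need $\bZ_\star$. Lemma~\ref{le:conormal} shows that the error terms always compensate for the difference. It also gives a test of the hypotheses: a negative eigenvalue of $H_{22}$ proves that $c_1$, $c_2$ or $\Delta$ is too small.
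\end{remark}

\section{Feasibility of the Design}
We measure the total error on the manifold by
\begin{equation}\label{eps}
\varepsilon=\|\bQ\|^{1/2}\ell_w+c_1\ell_\Psi+c_2,\qquad
\ell_w=\sup\frac{\|\bA^{-1/2}w(x,u)\|}{\|(x,u)\|},\qquad
\ell_\Psi=\sup\frac{\|\Psi(x)\|}{\|x\|}.
\end{equation}
The suprema are taken over the nonzero points of $\X\times\U$ and $\X$, and they are finite. For every $\varepsilon'>\varepsilon$ there are weights with
\begin{equation}\label{weights}
\Sigma\preceq\varepsilon'I,\qquad w(x,u)^\top\Gamma w(x,u)\le\varepsilon'\|(x,u)\|^2\quad\text{on }\X\times\U .
\end{equation}
Indeed, choose $c_0'>\|\bQ\|^{1/2}$, $c_1'>c_1$ and $c_2'>c_2$ with $c_0'\ell_w+c_1'\ell_\Psi+c_2'\le\varepsilon'$, and take $(\tau_0,\tau_1,\tau_2)=(\ell_w/c_0',\,c_1'\ell_\Psi,\,c_2')$.

\subsection{A Necessary and Sufficient Condition near the Origin}
The velocities compatible with the quadratic error bound form the set
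\[
\mathcal F(x,u)=\big\{a\in\R^n:\ 2p^\top\nabla\Psi(x)a\le\cH(p,w(x,u))\ \text{ for all }p\big\}.
\]
On $\X\times\U$ it contains $f(x)+g(x)u$. Maximizing over $p$ shows that $a\in\mathcal F(x,u)$ if and only if
\begin{equation}\label{ell}
\big\|\Sigma^{-1/2}\big(\nabla\Psi(x)a-\bz^\top w\big)\big\|^2\le w^\top\Gamma w,\qquad w=w(x,u).
\end{equation}

\begin{theorem}\label{th:local}
Let Assumptions~\ref{as:res} and \ref{as:data} hold and fix the weights. The following are equivalent.
\begin{itemize}
\item[(i)] There are a $C^1$ function $V_*$ that is twice differentiable at $0$, a feedback $k_*$ that is differentiable at $0$, and $\beta>0$, such that $V_*(0)=0$, $k_*(0)=0$ and, for all small $x$,
\[
V_*(x)\ge\beta\|x\|^2,\qquad \nabla V_*(x)a\le-\beta\|x\|^2\quad\text{for all }a\in\mathcal F(x,k_*(x)).
\]
\item[(ii)] For every small enough $\theta>0$, the LMIs \eqref{LMI} are feasible with the description \eqref{explicit}, $\alpha=\theta$ and $L_3=0$.
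\item[(iii)] The LMIs \eqref{LMI} are feasible for some description and some $\alpha>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). If (iii) holds, take $V_*=V$ and $k_*=k$. The gradient $2\Psi^\top X\nabla\Psi$ is differentiable at $0$ because $\Psi(0)=0$. For small $x$ and $a\in\mathcal F(x,k(x))$, we have $\nabla V a\le\cH(X\Psi,w)\le-2\alpha V$ as in \eqref{decrease}. This gives (i).

Assume (i). By \eqref{ell}, $\mathcal F(x,u)=\{a:(a-\hat a)^\top\Theta(a-\hat a)\le\varrho\}$, where
\begin{equation}\label{center}
\Theta=\nabla\Psi^\top\Sigma^{-1}\nabla\Psi,\quad
\hat a=\Theta^{-1}\nabla\Psi^\top\Sigma^{-1}\bz^\top w,\quad
\varrho=w^\top(\Gamma-\bz\Sigma^{-1}\bz^\top)w+\hat a^\top\Theta\hat a .
\end{equation}
Here $\Theta\succ0$ because $C\nabla\Psi=I$, and $\varrho\ge0$ near the origin because the set is nonempty. So (i) says that, along $u=k_*(x)$,
\[
\nabla V_*\,\hat a+\sqrt\varrho\,\big\|\Theta^{-1/2}\nabla V_*^\top\big\|\le-\beta\|x\|^2 .
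\]
Put $H=\frac12\nabla^2V_*(0)\succ0$ and $K_*=\nabla k_*(0)$. Evaluate \eqref{center} at $\nabla\Psi=J$ and $w=\bar w:=(J\xi,K_*\xi,0)$, and denote the results by $\Theta_0$, $\hat F\xi$ and $\xi^\top R\xi$. These are the limits of $\Theta$, $\hat a/t$ and $\varrho/t^2$ along $x=t\xi$ as $t\to0^+$. Hence $R\succeq0$ and
\[
2\xi^\top H\hat F\xi+2\|R^{1/2}\xi\|\,\|\Theta_0^{-1/2}H\xi\|\le-\beta\|\xi\|^2 .
\]
By Lemma~\ref{le:pet}, $\He(H\hat F)+\lambda H\Theta_0^{-1}H+\lambda^{-1}R\prec0$ for some $\lambda>0$. With $P=(\lambda H)^{-1}$ and $\xi=Py$, this becomes
\begin{equation}\label{reduced}
2y^\top\hat F\xi+y^\top\Theta_0^{-1}y+\xi^\top R\xi<0\qquad\text{for all }y\ne0 .
\end{equation}

The left side of \eqref{reduced} is the minimum of $\cH(p,\bar w)$ subject to $J^\top p=y$. To see this, put $\tilde p=p+\Sigma^{-1}\bz^\top\bar w$. Then
\[
\cH(p,\bar w)=\tilde p^\top\Sigma\tilde p+\bar w^\top(\Gamma-\bz\Sigma^{-1}\bz^\top)\bar w,
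\]
the constraint is $J^\top\tilde p=y+\Theta_0\hat F\xi$, and the least value of $\tilde p^\top\Sigma\tilde p$ is $(y+\Theta_0\hat F\xi)^\top\Theta_0^{-1}(y+\Theta_0\hat F\xi)$. The minimizer is linear in $y$. By \eqref{split}, it has the form $p=C^\top y-S^\top\Pi^\top y$ for some matrix $\Pi$.

Take these $P$ and $\Pi$, together with $L_1=K_*P$, $Y=0$, $L_2=0$ and $L_3=0$. In the coordinates $s=(y,\eta,v)$ of the proof of Theorem~\ref{th:main}, inequality \eqref{reduced} says that $\cH(Xz,w)$ is negative definite on the subspace $\eta=0$, $v=0$. There are therefore $b_1,b_2>0$ with
\[
\cH(Xz,w)\le-b_1\|y\|^2+b_2\big(\|\eta\|^2+\|v\|^2\big).
\]
For \eqref{explicit} and $\alpha=\theta$, the other terms of \eqref{cert} are at most $b_3\theta\|s\|^2-\theta^{-1}(\|\eta\|^2+\|v\|^2)$, with $b_3$ independent of $\theta$. So \eqref{cert} holds for small $\theta$. Also,
\[
z^\top(X-X_0)z=y^\top Py-2\theta\|Py+\Pi\eta\|^2+\theta^{-1}\|\eta\|^2
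\]
is nonnegative for small $\theta$. Theorem~\ref{th:main}(a) gives (ii).
\end{proof}

The LMIs in (ii) do not involve $\rho$ or $c$. The requirement $k(\X_{RoA})\subseteq\U$ can thus always be met by decreasing $c$.

To state a condition on the plant itself, let $\sigma^\star$ be the supremum of all $\sigma$ for which there are $H\succ0$ and $K_*$ such that
\[
x^\top H(Fx+GK_*x+e)<0\qquad\text{whenever }x\ne0\text{ and }\|e\|\le\sigma\|(x,K_*x)\|.
\]
This margin does not depend on the dictionary. It is positive if $(F,G)$ is stabilizable.

\begin{corollary}\label{co:margin}
If $(F,G)$ is stabilizable and $2\|C\|\varepsilon<\sigma^\star$, then statement (ii) of Theorem~\ref{th:local} holds for some weights.
\end{corollary}

\begin{proof}
Choose $\varepsilon'>\varepsilon$ with $\sigma:=2\|C\|\varepsilon'<\sigma^\star$, and weights satisfying \eqref{weights}. By \eqref{ell}, each $a\in\mathcal F(x,u)$ satisfies $\|\nabla\Psi a-\bz^\top w\|\le\varepsilon'\|(x,u)\|$, and so does $f+gu$. Since $C\nabla\Psi=I$, it follows that $\|a-f-gu\|\le\sigma\|(x,u)\|$. Take $H$ and $K_*$ for this $\sigma$. As $f+gK_*x=(F+GK_*)x+o(\|x\|)$, statement (i) holds with $V_*=x^\top Hx$ and $k_*=K_*x$.
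\end{proof}

\subsection{Attainable Regions of Attraction}
We first show that every lifted quadratic Lyapunov function that works on the manifold, with a linear lifted-state feedback, comes from some description.

\begin{lemma}\label{le:lossless}
Fix the weights. Let $V=\Psi^\top X\Psi$ and $\alpha,\beta,c>0$ satisfy $V\ge\beta\|x\|^2$ on $\X$ and $V>c$ on $\partial\X$. Suppose that
\begin{equation}\label{onmanifold}
\cH\big(X\Psi(x),w(x,K\Psi(x))\big)+2\alpha V(x)\le-\beta\|x\|^2\qquad\text{on }\{x\in\X:V(x)\le c\}.
\end{equation}
Then $(X,K,0)$ is a certificate for some description with $\X_0=\X$, $X_0=X$ and level $c$.
\end{lemma}

\begin{proof}
We use a penalty of Finsler type. For $t>0$ define
\[
w^\top Mw=-\cH(Xz,w)-2\alpha z^\top Xz+t\|u-Kz\|^2-t^{-1}\|w\|^2 .
\]
The left side of \eqref{cert} is then $-t^{-1}\|w\|^2$, and (D1) holds by hypothesis. For (D2), put $\tilde u=u-K\Psi(x)$, so that $w(x,u)=w(x,K\Psi(x))+(0,\tilde u,\tilde u\otimes\Psi(x))$. On the compact set $\Omega$, the two terms are $O(\|x\|)$ and $O(\|\tilde u\|)$. By \eqref{onmanifold}, there is a constant $b$, independent of $t$, with
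\[
w(x,u)^\top Mw(x,u)\ge(\beta-b/t)\|x\|^2-b\|x\|\|\tilde u\|+(t-b-b/t)\|\tilde u\|^2 .
\]
The right side is nonnegative for large $t$.
\end{proof}

\begin{theorem}\label{th:region}
Let $V_*\in C^2(\R^n)$ and $k_*\in C^1(\R^n;\R^m)$ vanish at the origin, and let $\beta>0$. Suppose that $V_*\ge\beta\|x\|^2$ on $\X$, that $V_*\ge1$ on $\partial\X$, and that
\[
k_*(x)\in\operatorname{int}\U,\qquad \nabla V_*\,(f+gk_*)\le-\beta\|x\|^2\qquad\text{on }\{x\in\X:V_*(x)\le1\}.
\]
For every compact $\mathbb K\subset\{x\in\X:V_*(x)<1\}$, there are $q\ge2$ and $\varepsilon^\star>0$ with the following property. If the entries of $\Psi$ include all monomials of degrees $1,\dots,q$, and Assumptions~\ref{as:res} and \ref{as:data} hold with $\varepsilon<\varepsilon^\star$, then for some weights, description and $\alpha>0$ the LMIs \eqref{LMI} have a solution with
\[
\mathbb K\subseteq\X_{RoA},\qquad k(\X_{RoA})\subseteq\U,\qquad K_v=0 .
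\]
\end{theorem}

\begin{proof}
Fix $c$ with $\max_{\mathbb K}V_*<c<1$. We approximate by polynomials, as in \cite{peet}. On a ball containing $\X$, approximate $V_*$ in $C^2$ by a polynomial $V$, and $k_*$ in $C^1$ by a polynomial $k$. Since $V_*$, $\nabla V_*$ and $k_*$ vanish at $0$, we may delete the constant and linear terms of $V$ and the constant term of $k$. By Taylor's formula, the ratios
\[
\frac{|V-V_*|}{\|x\|^2},\qquad \frac{\|\nabla V-\nabla V_*\|}{\|x\|},\qquad \frac{\|k-k_*\|}{\|x\|}
\]
can be made uniformly as small as we wish. We can therefore arrange that $V\ge\frac\beta2\|x\|^2$ on $\X$, that $V>c$ on $\partial\X$, and that $\Omega=\{x\in\X:V\le c\}$ satisfies $\mathbb K\subseteq\Omega\subseteq\{V_*\le1\}$. We can also arrange that $k\in\U$ and $\nabla V(f+gk)\le-\frac\beta2\|x\|^2$ on $\Omega$.

Let $q\ge2$ bound the degrees of $V$ and $k$, and let $\Psi_q$ list the monomials of degrees $1,\dots,q$. Every monomial of $V$ is a product of two entries of $\Psi_q$. Hence $V=\Psi_q^\top X_q\Psi_q$ and $k=K_q\Psi_q$ with $X_q$ symmetric. Choose $b$ such that $\|X_q\Psi_q\|^2+\|x\|^2+\|k\|^2\le b\|x\|^2$ on $\X$, and put $\varepsilon^\star=\beta/(8b)$.

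For a dictionary as in the statement, pad $X_q$ and $K_q$ with zeros to obtain $X$ and $K$. Take weights satisfying \eqref{weights} with $\varepsilon'=\varepsilon^\star$. Let $x\in\Omega$, $p=X\Psi(x)$ and $w=w(x,k(x))$. Applying \eqref{major} to $-p$ gives
\[
\cH(p,w)\le\nabla V\,(f+gk)+2\big(p^\top\Sigma p+w^\top\Gamma w\big)
\le\Big(-\frac\beta2+2\varepsilon^\star b\Big)\|x\|^2=-\frac\beta4\|x\|^2 .
\]
So \eqref{onmanifold} holds for small $\alpha$, with $\beta/8$ in place of $\beta$. Lemma~\ref{le:lossless} and Theorem~\ref{th:main}(a) finish the proof.
\end{proof}

For polynomial plants, the requirement $\varepsilon<\varepsilon^\star$ can always be met.

\begin{corollary}\label{co:poly}
In Theorem~\ref{th:region}, let $f$ and $g$ be polynomial. There are a dictionary, sample points and bounds $c_1,c_2,\Delta$ such that, for all small enough disturbances in the data, Assumptions~\ref{as:res} and \ref{as:data} and the conclusion of Theorem~\ref{th:region} hold. If $F$ is not Hurwitz, Proposition~\ref{pr:obs} applies to the same model and data.
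\end{corollary}

\begin{proof}
Let $\bar q\ge1$ bound the degrees of $f$ and $g$. Let $\Psi'$ list the monomials of degrees $q+1,\dots,q+\bar q$, and take $\Psi=(\Psi_q,h\Psi')$ with $0<h\le1$. The vector $\nabla\Psi_q(f+gu)$ is a linear function of $w(x,u)$. Use this function for the first rows of $\bZ_\star^\top$, and set the other rows to zero. Then $r=(0,h\nabla\Psi'(f+gu))$, so \eqref{lifted} holds with $c_1,c_2=O(h)$. Since $q\ge2$, we also have $r(x,0)=O(\|x\|^3)$ and $r(0,u)=0$, as Proposition~\ref{pr:obs} requires.

The entries of $w(x,u)$ are nonzero multiples of distinct monomials. We can thus fix sample points for which $W_0$ has full row rank. Changing $h$ multiplies $w$ and $W_0$ by the same invertible diagonal matrix, so $\ell_w$ does not depend on $h$. Moreover $\ell_\Psi=O(1)$. If the disturbances in the data are at most $\delta$, we may take $\Delta$ with $\|\bQ\|^{1/2}\le\|\Delta\|=O(h+\delta)$. Hence $\varepsilon=O(h+\delta)$, which is below $\varepsilon^\star$ for small $h$ and $\delta$.
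\end{proof}

\section{Discussions on the Proposed Results}

\subsection{Choice of the Description}
The LMIs \eqref{LMI} optimize the Lyapunov function and the feedback together, for fixed weights and a fixed description. We do not claim joint convexity in all of these. There is a cost relative to \cite{lin}, where the weights can be optimized in the LMI and no outer region is fixed in advance.

Two starting points are available. The description \eqref{explicit} needs only a line search in $\theta$. A solution of \eqref{source}, when one exists, supplies a description by Theorem~\ref{th:main}(c). For fixed weights, feedback, $\alpha$ and $\Omega$, conditions \eqref{cert} and (D2) are convex in $(X,M)$, so the description can be refined by alternation. We have no guarantee that this procedure reaches the regions of Theorem~\ref{th:region}.

Necessity in Theorem~\ref{th:local} is relative to the quadratic error bound \eqref{major}, which is also the bound behind \eqref{source}. If $\bQ\ne0$, the weights $(\|\bQ\|^{-1},1,1)$ give $\Sigma\preceq3I$. The errors admitted by \eqref{ell} are then at most $\sqrt3$ times the direct estimate $\|\bQ\|^{1/2}\|\bA^{-1/2}w\|+c_1\|z\|+c_2\|u\|$.

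\subsection{Comparison with Existing Works}
\textbf{Certificates in the whole lifted space.} Proposition~\ref{pr:obs} makes no assumption on the Lyapunov function. Under its hypotheses, the designs of \cite{strasserTAC,lin} cannot be rescued by nonquadratic Lyapunov functions or by a sharper treatment of the bilinear term, as long as the inequality is imposed on a full neighborhood in $\R^N$. Theorem~\ref{th:main} succeeds with quadratic functions of $z$, because it uses the manifold. The programs in \cite{strasserSOS,xie} also range over all $z\in\R^N$. They concern discrete-time models, so we make no formal comparison with them.

\textbf{Certificates in the original coordinates.} Nonlinearity cancellation \cite{cancel} already gives local stabilization from data, with Lyapunov functions that correspond to $\Pi=0$ and $Y=0$. Section~6 shows that this restriction can cost an unbounded factor in the region. With a constant Lyapunov matrix, the conditions in \cite{prajna,guo} bound a matrix of the form $\He(\nabla\Psi(x)\Lambda(x))$. Its quadratic form vanishes on $\ker\nabla\Psi(x)^\top$, so it is never negative definite when $N>n$.

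\textbf{Predictive control.} Reprojection to the original coordinates is another way to use the manifold \cite{higuchi}. It is combined with online optimization, whereas \eqref{closed} is an explicit feedback.

\section{An Illustrative Example}
The following example can be checked by hand. For $0<\lambda\le\frac14$, consider
\[
\dot x_1=-x_1+x_2^2+x_3^2,\qquad \dot x_2=-\lambda x_2,\qquad \dot x_3=x_3+u
\]
on $\X=[-1,1]^3$ and $\U=[-1,1]$, with $\Psi=(x_1,x_2,x_3,x_2^2,x_3^2)$. The lifting is exact, since $\dot z_4=-2\lambda z_4$ and $\dot z_5=2z_5+2uz_3$. So $c_1=c_2=0$. Fix any sample points for which $W_0$ has full row rank. We measure a region by the radius $\rho$ of the largest ball about the origin that it contains.

\subsection{Limits of the Earlier Certificates}
By Proposition~\ref{pr:obs}, no certificate of exponential stability on a full ellipsoid exists for this dictionary.

Every Lyapunov function quadratic in $x$ gives $\rho<2\lambda^{1/4}$, even with a known plant and arbitrary feedback. After scaling, such a function has the form
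\[
V=U(x_1,x_2)+h(x_3-k_1x_1-k_2x_2)^2,\qquad U=ax_1^2+2bx_1x_2+x_2^2,\qquad a,h>0 .
\]
Suppose that $\{V\le c\}$ lies in $\X$ and contains the ball of radius $\rho$, and that $\dot V$ can be made negative at each of its nonzero points. Let $\mathcal P$ be the plane $x_3=k_1x_1+k_2x_2$. The point of $\mathcal P$ with $(x_1,x_2)=(\sqrt{c/a},0)$ lies in $\X$, so $a\ge c$. Also $c\ge V(0,\rho,0)\ge\rho^2$.

Take the point of $\mathcal P$ with $|x_2|=\rho/2$, $bx_2\ge0$ and $x_1=x_2^2/2$. It lies in $\{V\le c\}$, because $U(x_1,x_2)\le V(x_1,x_2,0)\le c$. At this point $\dot x_1\ge x_1$, and for every input
\[
\tfrac12\dot V=(ax_1+bx_2)\dot x_1-\lambda(bx_1+x_2)x_2\ge ax_1^2-\lambda x_2^2\ge x_2^2\big(\rho^4/16-\lambda\big).
\]
Hence $\rho<2\lambda^{1/4}$.

\subsection{The Proposed Design}
Let $\X_0$ be the ball of radius $\frac13$, let $c=\frac1{20}$, and put
\[
X_0=\diag\big(\tfrac12,1,1,-4,0\big),\qquad
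w^\top Mw=\lambda(z_2^2-z_4^2)+(z_3^2-z_5^2)+\tfrac1{40}\big(5u^2-\|v\|^2\big).
\]
Condition (D1) holds with $\beta=\frac12$. Each bracket in $M$ is nonnegative at $w(x,u)$ for $x\in\X$, which gives (D2). Define a candidate by
\[
z^\top Xz=\phi^2+z_2^2+z_3^2,\qquad \phi=z_1-\frac{z_4}{1-2\lambda},\qquad u=-2z_3 .
\]
Since $\phi^2\ge\frac12z_1^2-4z_4^2$, we have $X\succeq X_0$. The exact model gives $\dot\phi=-\phi+z_5$, and therefore
\[
2z^\top X\bZ_\star^\top w+w^\top Mw
=-\phi^2-(\phi-z_5)^2-\lambda(z_2^2+z_4^2)-\tfrac12z_3^2-\tfrac1{40}\|v\|^2 .
\]
This form is negative definite in $(z,v)$. Choose $\tau_0$ large and $\tau_1,\tau_2,\alpha$ small. As $\Delta\to0$, we have $\bQ\to0$ and $\bz\to\bZ_\star$, so \eqref{cert} holds for all small enough noise bounds.

For $\|x\|\le\frac16$ we have $\sqrt{V(x)}\le\|x\|+2\|x\|^2\le\frac29<\sqrt c$. Thus the LMIs \eqref{LMI} certify $\rho\ge\frac16$, with inputs in $\U$, for every $\lambda\in(0,\frac14]$. The admissible noise level depends on $\lambda$. The gain over all Lyapunov functions quadratic in $x$ is unbounded as $\lambda\to0$.

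\section{Conclusions}
The direct design of \cite{lin} can be carried to the manifold of lifted states. For fixed weights, decay rate and description, the result is an exact LMI problem for any number of inputs. It contains the earlier certificate, is locally lossless relative to smooth certificates under the same error bound, and applies to unstable plants for which certificates on a full ellipsoid do not exist. The main open problem is to find efficiently a description that attains the regions of Theorem~\ref{th:region}. An extension to sampled data is also of interest.

\appendix
\section{Proof of Proposition~\ref{pr:obs}}
Let $\mathcal N=\ker J^\top$. For $\ell\in\mathcal N$ there is a unique symmetric matrix $H_\ell$ with $\ell^\top\Psi(x)=x^\top H_\ell x+o(\|x\|^2)$. The linear map $\ell\mapsto H_\ell$ is onto the symmetric matrices, since the dictionary spans the quadratic monomials. From \eqref{lifted} with $u=0$ and $r(x,0)=o(\|x\|^2)$, we obtain
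\[
\ell^\top A\Psi(x)=x^\top(F^\top H_\ell+H_\ell F)x+o(\|x\|^2).
\]
Thus $A^\top\ell\in\mathcal N$ and $H_{A^\top\ell}=F^\top H_\ell+H_\ell F$. The map $H\mapsto F^\top H+HF$ is therefore a quotient of $A^\top|_{\mathcal N}$, and each of its eigenvalues is an eigenvalue of $A^\top|_{\mathcal N}$.

Let $F^\top e=\lambda e$ with $e\ne0$ and $\operatorname{Re}\lambda\ge0$. The nonzero matrix $\operatorname{Re}(ee^*)$ is an eigenvector of this map, with eigenvalue $\omega=2\operatorname{Re}\lambda\ge0$. So there is a real unit vector $\ell\in\mathcal N$ with $\ell^\top A=\omega\ell^\top$. Since $r(0,u)=0$, we have $B_0=JG$, and hence $\ell^\top B_0=0$.

Suppose that $u=\kappa(z)$ gives solutions of \eqref{bil} with $\|z(t)\|\le be^{-at}\|z(0)\|$ for some $a,b>0$ and all small $z(0)$. Along these solutions,
\[
\frac{\mathrm d}{\mathrm dt}\big(e^{-\omega t}\ell^\top z\big)=e^{-\omega t}\sum_{i=1}^m u_i\,\ell^\top B_iz .
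\]
Take $z(0)=h\ell$ with $h>0$ small, and integrate over $[0,\infty)$. Then
\[
h\le\frac{bh}{a}\Big(\sum_{i=1}^m\|B_i\|\Big)\sup_{\|z\|\le bh}\|\kappa(z)\|=o(h),
\]
which is a contradiction.

Finally, let $m=1$ and suppose that \eqref{source} holds. Young's inequality gives $2z^\top X\bZ_\star^\top w\le\cH(Xz,w)$. For $u=Kz$, $v=uz$ and $z^\top Xz\le c$, the second term of \eqref{source} is nonnegative. Since \eqref{source} is a strict inequality for a quadratic form, $z^\top Xz$ then decays exponentially along \eqref{bil} under $u=Kz$. This was just shown to be impossible. \qed

\end{document}
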